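# A DICHOTOMY FOR SCALE-INVARIANT FIXED POINT PRINCIPLES WITH APPLICATION TO MULTIPLIER RULES

Claude

*Autonomous unpublished manuscript*

## 1. INTRODUCTION

Varaiya [1] sought one multiplier rule for nonlinear programming and optimal control, and obtained it under either of two sets of hypotheses. In the first, there are finitely many constraints, they need be differentiable only at the optimum, and the admissible set is approximated in the sense of Neustadt [2]. The proof uses Brouwer's theorem. In the second, the constraints may take values in a Banach space but must be continuously differentiable. The proof is the iteration of Lyusternik and Graves [3].

A similar division has persisted. Sussmann [4] observed that the known proofs of the maximum principle fall into two groups, one topological and the other associated with the cones of Clarke [5]. Bressan [6] showed that the cones of the two groups cannot be used together, and Sussmann [7] carried this over to the maximum principle. Thus there are at least two kinds of theory. These results leave open whether there is a third.

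We show that there is none, under invariance assumptions which both known kinds satisfy.

Theorem 3.1 concerns any class of closed, bounded set-valued maps between finite-dimensional spaces which contains a basic contraction, is stable under products and changes of scale, and has fixed points under nonexpansive feedback. Either all its members have fixed points under every continuous feedback, as in Brouwer's theorem, or all of them admit geometrically convergent successive approximations, as in Banach's. Theorem 3.2 deduces that the approximating cones defined by such a class satisfy a multiplier rule of Varaiya's first kind or of his second kind.

Theorem 3.3 assumes no fixed point property, only the multiplier rule itself for smooth data. It treats classes of semialgebraic sets with linear local cones, closed under products and under one radial change of variable. Such a class is compatible with all of Neustadt's cones or, for smooth semialgebraic constraints, with the Clarke cones of all closed semialgebraic sets.

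The proofs rest on one construction, given in the Appendix. A single failure of Brouwer's property lets a continuous feedback imitate a discontinuous one, provided that it may act on many copies of the system. Applied at successive scales, this forces successive approximations to converge for every other member of the class.

Three ideas are borrowed. The description of inessential maps by opposite faces of a cube is classical (for its link with fixed points see [8]). Periodic colorings of a lattice are standard in dimension theory. The use of many copies so that one of them guesses correctly comes from hat guessing games [9].

## 2. NOTATION, DEFINITIONS, AND PRELIMINARY FACTS

The space $R^n$, and every product of normed spaces, carries the maximum norm $|\cdot|$. The Euclidean norm is $\|\cdot\|$. We write $[u]_t$ for $u$ with each coordinate truncated to $[-t,t]$. A nonexpansive map from a subset of $R^n$ to $R^m$ has a nonexpansive extension to $R^n$, by McShane's theorem applied to each coordinate.

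**Def. 2.1.a.** A *correspondence* $F:R^k\rightrightarrows R^m$ is a set-valued map with closed graph and bounded range. Its *dilations* are the correspondences $\lambda F(\cdot/\lambda)$, $\lambda>0$.

**b.** $F$ is *solvable* if for every nonexpansive $h:R^m\to R^k$ there is a $y$ with $y\in F(h(y))$. It is *topological* if this holds for every continuous $h$. We call $h$ a *feedback*.

**c.** $F'$ is *wired from* $F$ if there are nonexpansive maps $\varphi,\psi$ such that
$$F'(v)=\{\psi(y)\mid y\in F(\varphi(v,y))\}.$$

**Def. 2.2.** A *fixed point principle*, or simply a *principle*, is a class $\mathcal C$ of solvable correspondences which is closed under finite Cartesian products and dilations, and contains the map $u\mapsto\frac12[u]_1$ on $R$. The class of correspondences wired from members of $\mathcal C$ is denoted by $\overline{\mathcal C}$.

**Fact 2.1.** A factor of a solvable product is solvable, and so is a correspondence wired from a solvable one. If $\mathcal C$ is a principle, then $\overline{\mathcal C}$ is a principle which is closed under wiring.

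*Proof.* For a factor, give the other factors constant inputs. For $F'$ as in Def. 2.1.c, use the nonexpansive feedback $y\mapsto\varphi(h(\psi(y)),y)$ for $F$. Substitution shows that wiring is transitive and commutes with products and dilations. Q.E.D.

**Def. 2.3.** A *budget* is a sequence of positive numbers $d_0,d_1,\dots$ with $d_{j+1}\le d_j/2$. A correspondence $F$ is *$\Lambda$-traceable* if, for every $u_0$ and every budget, one can assign a point $y_j=y_j(u_0,\dots,u_j)\in F(u_j)$ to each finite sequence with $|u_{i+1}-u_i|\le d_i$, in such a way that always
$$|y_{j+1}-y_j|\le\Lambda d_j .$$

**Remark 2.1.a.** The bounded continuous maps form a principle (Brouwer). So do the correspondences with nonempty convex values (Kakutani), and those with nonempty values which are nonexpansive in the Hausdorff metric (Nadler [10], with a passage to the limit). A correspondence with nonempty values and Hausdorff Lipschitz constant $\Lambda$ is $\Lambda$-traceable.

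**b.** The $\frac12$-traceable correspondences form a principle $\mathcal T$. To solve $y\in F(h(y))$, take $d_j=2^{-j}d_0$ with $d_0$ large and iterate $u_{j+1}=h(y_j)$.

**c.** For $\theta>0$, let the *relay* $J_\theta:R\rightrightarrows\{0,\theta\}$ take the value $0$ when $u\le1$ and the value $\theta$ when $u\ge-1$. It is not topological: take $h(0)=2$ and $h(\theta)=-2$. It is $2\theta$-traceable: choose $y_j$ by the sign of $u_j$ up to and including the first $j$ with $d_j\le\frac12$, and keep it fixed afterwards.

We turn to extremal problems. Let $X,Y$ be real Banach spaces and $A\subset X$. As in [1], *differentiable* means Hadamard differentiable. The *local cone* $LC(A,x)$ consists of the limits of sequences $(a_i-x)/\varepsilon_i$ with $a_i\in A$ and $\varepsilon_i\to0+$. All other cones are convex and contain $0$. Let $\underline x$ be a local solution of

$$\text{Maximize } f(x),\quad\text{subject to } g(x)=0\text{ and }x\in A, \tag{2.1}$$

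where $f:X\to R$ and $g:X\to Y$ are differentiable at $\underline x$. Inequality constraints are included by means of slack variables. Put $G=g'(\underline x)$.

**Def. 2.4.** The *multiplier rule* holds with the cone $K$ if there are $\mu\ge0$ and $y^*\in Y^*$, not both zero, such that
$$\mu f'(\underline x)k+\langle y^*,Gk\rangle\le0\qquad\forall k\in K. \tag{2.2}$$

The main step toward (2.2) is the inclusion
$$K\cap\ker G\subset LC\big(A\cap g^{-1}(0),\underline x\big). \tag{2.3}$$

**Fact 2.2.** Suppose that (2.3) holds and that, for some $M$, every $y\in Y$ equals $Gk$ with $k\in K$ and $|k|\le M|y|$. Then (2.2) holds with $\mu=1$. If $\dim Y<\infty$, then (2.2) follows from (2.3) when $G(K)=Y$, and holds automatically when $G(K)\ne Y$.

*Proof.* By (2.3) and optimality, $f'(\underline x)\le0$ on $K\cap\ker G$. Hence $q(y)=\inf\{-f'(\underline x)k\mid k\in K,\ Gk=y\}$ is finite and sublinear, and $q(y)\le M|f'(\underline x)||y|$. Take a linear $y^*\le q$. In finite dimensions $M$ exists whenever $G(K)=Y$. Otherwise take $\mu=0$ and a nonzero $y^*$ which is nonpositive on $G(K)$. Q.E.D.

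**Def. 2.5.** Let $x\in A$ and let $K$ be a cone. Consider the following requirement. For every linear $P:R^l\to X$ with $P(R^l_+)\subset K$, every $\delta>0$, and every sufficiently small $\varepsilon>0$, there is a $\Gamma$ with values in the unit ball of $X$ such that
$$x+\varepsilon\big(P\sigma+\delta\,\Gamma(\sigma)\big)\subset A\qquad\forall\sigma\in[0,1]^l .$$

**a.** $K$ is *in the local approximation* of $A$ at $x$ if $\Gamma$ can be taken single-valued and continuous. This is Neustadt's notion [1, Def. 2.4.a].

**b.** If $X=R^n$, then $K$ is a *$\mathcal C$-approximation* of $A$ at $x$ if $\Gamma$ can be taken in $\overline{\mathcal C}$. This notion is preserved by finite products.

**c.** $K$ is *locally in* $A$ at $x$ if $x+k\in A$ for all sufficiently small $k\in K$.

For a closed set $B\subset R^n$, the *Clarke cone* $TC(B,b)$ consists of those $v$ for which $\operatorname{dist}(b'+\lambda v,B)/\lambda\to0$ as $b'\to b$ in $B$ and $\lambda\to0+$.

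**Fact 2.3.** Let $P(R^l_+)\subset TC(B,0)$. There is a function $\theta(t)$, tending to $0$ with $t$ and semialgebraic if $B$ is, such that
$$E_t(\sigma)=\{w\mid |w|\le l\,\theta(t)\,t,\ \ P\bar\sigma+w\in B\}$$
is $6\theta(t)$-traceable. Here $\bar\sigma$ is $\sigma$ truncated to $[0,t]^l$. In particular, the Clarke cone is a $\mathcal T$-approximation.

*Proof.* Let $\theta=\theta(t)$ be the supremum of $\operatorname{dist}(b+P\sigma,B)/|\sigma|$ over nonzero $\sigma\in[0,t]^l$ and $b\in B$ with $|b|\le2l|P|t$. Then $\theta\le|P|$. Also $\theta(t)\to0$, because the limit defining $TC$ is uniform on compact sets of directions.

Truncation is nonexpansive, so it suffices to trace a sequence $\sigma_j\in[0,t]^l$. Put $\nu_{-1}=0$ and $\nu_j=\max(\sigma_j-2d_j,0)$, coordinatewise. Then $0\le\nu_{j+1}-\nu_j\le3d_j$ for $j\ge0$. Starting from $a_{-1}=0$, choose points
$$a_j=a_{j-1}+P(\nu_j-\nu_{j-1})+e_j,\qquad b_j=a_j+P(\sigma_j-\nu_j)+e_j'$$
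of $B$ with $|e_j|\le\theta|\nu_j-\nu_{j-1}|$ and $|e'_j|\le\theta|\sigma_j-\nu_j|$.

The increments leading to $b_j$ are nonnegative and sum to $\sigma_j$, so their norms sum to at most $lt$. Hence $|a_j|\le2l|P|t$, which justifies the choices, and $w_j=b_j-P\sigma_j\in E_t(\sigma_j)$. Moreover
$$|w_{j+1}-w_j|=|e_{j+1}+e'_{j+1}-e'_j|\le6\theta d_j.$$
For the last assertion take $\Gamma(\sigma)=E_\varepsilon(\varepsilon\sigma)/(\varepsilon\delta)$. Q.E.D.

## 3. THE MAIN THEOREMS, WITH COMMENTS

**Theorem 3.1.** Every fixed point principle $\mathcal C$ satisfies at least one of I and II.

I. Every member of $\mathcal C$ is topological, and $\mathcal C$ is contained in a principle which contains all bounded continuous maps.

II. There is a $\Lambda\ge1$ such that every member of $\mathcal C$ is $\Lambda$-traceable, and $\mathcal C$ is contained in a principle which contains all $(2\Lambda)^{-1}$-traceable correspondences.

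No principle contains both all bounded continuous maps and, for some $\theta>0$, all $\theta$-traceable correspondences. Hence a maximal principle satisfies exactly one of I and II.

In the next two theorems, $f$ is any function differentiable at the solution, and $X_0$ is any Banach space.

**Theorem 3.2.** For every fixed point principle $\mathcal C$, at least one of the following rules is valid. In both, $K_1$ is an arbitrary $\mathcal C$-approximation of a set $A_1\subset R^n$ at $x_1$, and $x_0\in A_0\subset X_0$.

I. Let $\underline x=(x_0,x_1)$ solve (2.1) with $A=A_0\times A_1$. Suppose that

a. $K_0$ is in the local approximation of $A_0$ at $x_0$;

b. $Y$ is finite dimensional, and $g$ is continuous and is differentiable at $\underline x$.

Then (2.2) holds with $K=K_0\times K_1$.

II. Let $S$ be any set, let $B\subset R^{n'}$ be closed, and let $b\in B$. Let $\underline x$, consisting of $x_0$ and the constant function $(x_1,b)$, solve (2.1) with $A=A_0\times\ell^\infty(S,A_1\times B)$. Suppose that

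a. $K_0$ is closed and locally in $A_0$ at $x_0$, and $C$ is a finitely generated cone in $K_1\times TC(B,b)$;

b. $Y$ is any Banach space, and $g$ is continuously Fréchet differentiable near $\underline x$;

c. $G(K)=Y$, where $K=K_0\times\ell^\infty(S,C)$.

Then (2.2) holds with $\mu=1$.

Call $A\subset R^n$ *flat* if it is closed and semialgebraic, contains $0$, and $V_A=LC(A,0)$ is a linear subspace.

**Theorem 3.3.** Let $\mathcal A$ be a class of flat sets which contains $R$ and is closed under finite products and under the map $\rho(a)=\|a\|^2a$. Suppose that (2.2) holds with $K=V_A\times R_+^l$ whenever $0$ solves (2.1) on a set $A\times R^l_+$, where $A\in\mathcal A$, $l\ge 0$, $f$ and $g$ are of class $C^1$, and $\dim Y<\infty$. Then at least one of the following is valid for all $A\in\mathcal A$ and all finite-dimensional $Y$.

I. Let $K_0$ be in the local approximation of $A_0\subset X_0$ at $x_0$. If $(x_0,0)$ solves (2.1) on $A_0\times A$, and $g$ is continuous and is differentiable there, then (2.2) holds with $K=K_0\times V_A$.

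II. Let $B$ be closed and semialgebraic. If $(0,b)$ solves (2.1) on $A\times B$, and $g$ is semialgebraic and of class $C^1$, then (2.2) holds with $K=V_A\times TC(B,b)$.

**Comments.** A single-valued traceable map is Lipschitz. So if a principle contains one non-Lipschitz map, all its members are topological. If it contains one correspondence which is not topological, all its members are traceable, with a constant independent of dimension.

Invariance under dilations cannot be omitted from Theorem 3.1. Consider the finite products of copies of $J_1$ and of continuous maps with values in a unit cube. Under a nonexpansive feedback, the input of each relay stays in an interval of length at most $2$, on which one of its values is always available. Brouwer's theorem then shows that the product is solvable. Yet $J_1$ is not topological, and $\min(1,|u|^{1/2})$ is not traceable.

Theorem 3.2 shows that the exchange made in [1] is general. Every principle allows one to give up either the continuity of the derivative or the finite dimensionality of $Y$.

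Near $0$, a flat set is the graph of a set-valued remainder of order $o(|u|)$. Theorem 3.3 thus concerns arbitrary semialgebraic notions of "negligible remainder". Since $\rho(A)/\varepsilon^3=\rho(A/\varepsilon)$, invariance under $\rho$ says that a remainder is still admitted when its rate of decay is slowed. Alternative II of that theorem is proved only for semialgebraic $g$, although the hypothesis involves all $C^1$ data.

## 4. PROOFS OF THE MAIN THEOREMS

We use the *traps* and the *game* of Defs. A.1 and A.2, together with Lemma A.1 and Theorem A-1. The Appendix depends only on Sec. 2.

### Proof of Theorem 3.1

By Fact 2.1 we may assume that $\mathcal C=\overline{\mathcal C}$.

**Case 1.** Every member of $\mathcal C$ is topological.

Let $F\in\mathcal C$, let $\varphi$ be continuous with $|\varphi|\le t$, and let $(h_1,h_2)$ be a feedback for $F\times\varphi$. The member $F\times\frac12[\,\cdot\,]_t$ of $\mathcal C$ has a fixed point $(y,w)$ under the continuous feedback
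$$(y,w)\mapsto\big(h_1(y,2w),\ \varphi(h_2(y,2w))\big).$$
Then $(y,2w)$ is a fixed point for $F\times\varphi$. So the products of members of $\mathcal C$ and bounded continuous maps form a principle, and I holds.

**Case 2.** There are $F_0\in\mathcal C$ and a continuous $h$ such that $y\notin F_0(h(y))$ for all $y$.

Choose $t$ with $|h|<t/2$ on the range of $F_0$. Put $\tilde F(u)=F_0(u)\times\{\frac12[u]_t\}$, which belongs to $\mathcal C$. Let $\chi:[0,t]\to[0,1]$ be continuous, equal to $1$ on $[0,t/2]$, and zero at $t$. At a point $(y,u/2)$ of the compact set $\tilde F([-t,t]^k)$, the vector $u-\chi(|u|)h(y)$ is nonzero. Let $\psi$ be this vector divided by its norm.

The sets $D_j^\pm=\{\psi_j=\pm1\}$ satisfy the hypotheses of Lemma A.1. Thus $\mathcal C$ contains a trap with some gain $L\ge1$, and by dilation it contains traps of gain $L$ and of every size. Put $\kappa=1/(26L)$. By Theorem A-1, the first player wins the game $(F,u_0;s_1,\dots,s_n)$ for every $F\in\mathcal C$ and every $n$, whenever $s_{j+1}=\kappa s_j$.

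Fix $F$, $u_0$ and a budget $(d_i)$. Put $s_j=2\kappa^{j-1}d_0$, and let $i_j$ be the least $i$ with $d_i\le\kappa^jd_0$. Continue any admissible sequence $u_0,\dots,u_i$ by repeating $u_i$. Then $u_{i_1},\dots,u_{i_n}$ are legal moves for the second player. For each $n$ fix a winning strategy, and let $y^n(u_0,\dots,u_i)$ be its final point against these moves. For large $n$ this point lies in $F(u_i)$.

Suppose that $i_{j-1}\le i<i_j$ and $j\le n$. The sequences ending at $u_i$ and at $u_{i+1}$ give the same first $j-1$ moves, and hence the same point $p_j$. Since $d_i>\kappa^jd_0$,
$$|y^n(u_0,\dots,u_{i+1})-y^n(u_0,\dots,u_i)|\le26Ls_j\le1352L^2d_i .$$
By Tychonoff's theorem the functions $y^n$ have a pointwise cluster point. It shows that $F$ is $\Lambda$-traceable with $\Lambda=1352L^2$.

Next let $E$ be $(2\Lambda)^{-1}$-traceable, and let $(h_1,h_2)$ be a nonexpansive feedback for $F\times E$. The correspondence $F'(w)=\{y\mid y\in F(h_1(y,w))\}$ is in $\mathcal C$, so it is $\Lambda$-traceable. Take $w_0=0$ and $d_j=2^{-j}d_0$, where $d_0>0$ bounds the range of $E$. Choose alternately
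$$y_j\in F'(w_j),\qquad w_{j+1}\in E(h_2(y_j,w_j)),$$
using the budgets $(d_j)$ and $(\Lambda d_j)$ respectively. By induction $|w_{j+1}-w_j|\le d_j$, and the limit is a fixed point. So the products of members of $\mathcal C$ and $(2\Lambda)^{-1}$-traceable correspondences form a principle, and II holds.

Finally, let $h$ be a bounded continuous feedback under which $J_{\theta/2}$ has no fixed point. Then $J_{\theta/2}\times h$ has no fixed point under the feedback which exchanges the two coordinates. This proves the last assertion. Q.E.D.

### Proof of Theorem 3.2

Apply Theorem 3.1 to $\overline{\mathcal C}$. In each case we verify the hypotheses of Fact 2.2.

**Case 1.** All members of $\overline{\mathcal C}$ are topological. We prove I.

We may assume that $G(K)=Y=R^p$. Let $z\in K\cap\ker G$, and choose $k_i^\pm\in K$ which $G$ maps to plus and minus the $i$-th unit vector. Let $P=(P_0,P_1):R^{1+2p}\to X_0\times R^n$ send the unit vectors to $z$, the $k_i^+$ and the $k_i^-$. Put $\sigma(v)=(1,v^+,v^-)$, so that $GP\sigma(v)=v$.

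Fix $r\in(0,1]$. With $\Gamma_0,\Gamma_1$ as in Def. 2.5, put
$$x(v,y)=\underline x+\varepsilon\big(P\sigma(v)+\delta(\Gamma_0(\sigma(v)),y)\big),\qquad h(v,y)=v-g(x(v,y))/\varepsilon .$$
Differentiability is uniform on compact sets of directions. So for small $\delta\le r$ and small $\varepsilon$ we have $|h(v,y)|\le r$ whenever $|v|\le r$ and $|y|\le1$.

Since $\Gamma_1\times\frac12[\,\cdot\,]_r$ is topological, there are $v,y$ with $|v|\le r$, $v=h(v,y)$ and $y\in\Gamma_1(\sigma(v))$. The point $x(v,y)$ is feasible, and $(x(v,y)-\underline x)/\varepsilon=z+O(r)$. This proves (2.3).

**Case 2.** All members of $\overline{\mathcal C}$ are $\Lambda$-traceable. We prove II.

Write $C=P(R^l_+)$. Then $K=Q\tilde K$, where $\tilde K=K_0\times\ell^\infty(S,R^l_+)$ and $Q$ acts as the identity on $X_0$ and as $P$ at each point of $S$. By the open mapping theorem for closed convex cones ([1, Lemma A.1], [11]), there is an $M$ such that each $y\in Y$ equals $GQv$ with $v\in\tilde K$ and $|v|\le M|y|$.

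Let $w_0\in\tilde K$ satisfy $GQw_0=0$ and $|w_0|\le\frac12$. Fix $d\in(0,\frac14]$, and put $d_j=2^{-j}d$. Choose $\delta\le d$ with $M\delta|G|\le d/2$ and $M\delta\Lambda|G|\le\frac14$. By Def. 2.5 and Fact 2.3, for small $\varepsilon$ there is a $\Lambda$-traceable $\Gamma$ for the set $A_1\times B$ and the data $P,\delta,\varepsilon$.

Given $w_j=(k_j,\sigma_j)$, choose $y_j(s)\in\Gamma(\sigma_j(s))$ by tracing separately at each $s\in S$. Put
$$x^j=\underline x+\varepsilon\big(Qw_j+\delta(0,y_j)\big),\qquad r_j=g(x^j)/\varepsilon,\qquad w_{j+1}=w_j+v_j,$$
where $v_j\in\tilde K$, $GQv_j=-r_j$ and $|v_j|\le M|r_j|$.

On the ball of radius $\varepsilon(|Q|+1)$ about $\underline x$, the map $g-G$ has a Lipschitz constant $\alpha$ which tends to $0$ with $\varepsilon$. So $M|r_0|\le d_0$ for small $\varepsilon$. If $M|r_i|\le d_i$ for all $i\le j$, then the steps respect the budget, $|w_{j+1}|\le1$, and, for small $\varepsilon$ independent of $j$,
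$$M|r_{j+1}|\le M\big(\delta\Lambda|G|+\alpha(|Q|+\delta\Lambda)\big)d_j\le d_{j+1}.$$
Hence $(w_j,y_j)$ converges. Since $\tilde K$ and the graph of $\Gamma$ are closed, $x^j$ converges to a feasible point $x$, and $(x-\underline x)/\varepsilon=Qw_0+O(d)$. This proves (2.3). Q.E.D.

### Proof of Theorem 3.3

We use the following standard facts [12].

* Sets and functions defined from semialgebraic ones by first-order formulas are semialgebraic.
* Near $t=0+$, a positive semialgebraic function is at least $t^M$ for some $M$, and one which tends to $0$ is at most $t^\beta$ for some $\beta>0$.
* The local cone of a product of semialgebraic sets is the product of their local cones.
* A continuous semialgebraic function on a semialgebraic set is a semialgebraically trivial fibration over $(0,t_0]$ for small $t_0$ (Hardt's theorem).

First, the hypothesis implies (2.3) for $A\in\mathcal A$, $K=V_A$, and every $C^1$ map $g$ with $g(0)=0$ and $G(V_A)=Y$. Suppose that $z\in V_A\cap\ker G$ violates (2.3). There are linear functionals $\ell_1,\dots,\ell_l$, positive at $z$, such that $0$ is an isolated point of $\{a\in A\mid g(a)=0,\ \ell_i(a)\ge0\ \forall i\}$. Maximize $\ell_1$ on this set, using slack variables. The multipliers of the inequalities are nonnegative. Evaluating (2.2) at $z$ shows that they and $\mu$ vanish. Since $G(V_A)=Y$, the remaining multiplier vanishes too, a contradiction.

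For a flat set choose orthonormal coordinates $a=(u,y)$ with $V_A=R^k\times0$. On $A$ we have $|y|=o(|u|)$ as $a\to0$. Hence, for small $t$, the set $Z_t=\{a\in A\mid|a|\le t\}$ satisfies $|a|=|u|$. Call $A$ *essential* if, for all small $t$, every continuous $h:Z_t\to[-t,t]^k$ satisfies $h(a)=u(a)$ at some point.

**Case 1.** Every member of $\mathcal A$ is essential, in all such coordinates.

Use the notation of Case 1 of the preceding proof, with $P_1$ mapping into $V_A$. For $(a,w)\in A\times R^p$ put $v=[w/\varepsilon]_r$ and $x_0(v)=x_0+\varepsilon(P_0\sigma(v)+\delta\Gamma_0(\sigma(v)))$. Apply the essentiality of $A\times R^p$, with $t=(1+|P_1|)\varepsilon$, to
$$h(a,w)=\Big(\varepsilon P_1\sigma(v),\ \big[\varepsilon v-g(x_0(v),a)\big]_{r\varepsilon}\Big).$$
At the resulting point, $w=\varepsilon v$ and $a=\varepsilon P_1\sigma(v)+o(\varepsilon)$. For small $\delta$ and $\varepsilon$ the truncation in $h$ is therefore inactive, so $g(x_0(v),a)=0$. As before we obtain (2.3), and I follows.

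**Case 2.** Some $A^\circ\in\mathcal A$ is not essential. We prove II in four steps.

**1.** *For every $\eta'>0$ there is an $A'\in\mathcal A$ with the following property. For all small $t$, a fixed neighborhood of $0$ in $A'$ is covered by closed sets $D^\pm_j$, $1\le j\le k$, such that $D_j^\pm$ contains the points of this neighborhood with $|u|=t$ and $u_j=\pm t$, and*
$$\operatorname{dist}(D_j^+,D_j^-)\ge t^{1+\eta'} .$$

Hardt's theorem identifies $Z_{t_0}\setminus\{0\}$, for the set $A^\circ$, with $\Sigma\times(0,t_0]$, where $\Sigma$ is compact and the second coordinate is $|u|$. In particular each $Z_t$ is contractible. Let $\vartheta(\cdot,r)$ be the map $u/|u|$ on $\Sigma\times\{r\}$.

Take $t\le t_0$ and $h:Z_t\to[-t,t]^k$ with $h(a)\ne u(a)$ everywhere. On $\Sigma\times\{t\}$, the nonzero vectors $u-\lambda h$, $0\le\lambda\le1$, give a homotopy from $\vartheta(\cdot,t)$ to a map which extends over $Z_t$. So $\vartheta(\cdot,t)$, and hence $\vartheta(\cdot,t_0)$, is null-homotopic as a map into the unit sphere. The homotopy can be made semialgebraic: approximate it by a polynomial, join the ends linearly, and normalize. Thus $\vartheta$ extends continuously and semialgebraically to $\Sigma\times(0,2t_0]$, with $\vartheta(\cdot,2t_0)$ constant.

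Let $r_t(r)$ equal $2t_0$ for $r\le t/2$, equal $r$ for $r\ge t$, and be affine in between. Then $\psi_t(\cdot,r)=\vartheta(\cdot,r_t(r))$ defines a continuous map of $Z_{t_0}$ into the unit sphere. It is constant for $|u|\le t/2$ and equals $u/|u|$ for $|u|\ge t$.

The compact sets $\{(\psi_t)_j=1\}$ and $\{(\psi_t)_j=-1\}$ are disjoint and depend semialgebraically on $t$. So for small $t$ they are at distance at least $t^{M_0}$, for some $M_0\ge1$. Of two points taken one from each set, at least one has $|u|\ge t/2$.

An iterate of $\rho$ has the form $\rho_c(a)=\|a\|^{c-1}a$, with $c$ as large as we wish. It preserves $u/|u|$, satisfies $|u(\rho_c a)|\le C_0|u(a)|^c$ on $Z_{t_0}$ for a constant $C_0$, and
$$\|\rho_ca-\rho_ca'\|\ge\tfrac12\big(\|a\|^{c-1}+\|a'\|^{c-1}\big)\|a-a'\| .$$
The images of the above sets under $\rho_c$ are therefore at distance at least a constant times $t^{c-1+M_0}$. If $M_0/c\le\eta'$, they have the required properties for $A'=\rho_c(A^\circ)$ at the scale $C_0t^c$.

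**2.** Suppose that II fails, with $b=0$. By Fact 2.2, $G(K)=Y$ and some $z\in K\cap\ker G$ violates (2.3). Choose $P:R^l\to R^{n'}$ such that
$$P(R^l_+)\subset TC(B,0),\qquad G\big(V_A\times P(R^l_+)\big)=Y,\qquad z=(z_A,P\sigma_0),\quad\sigma_0\ge0 .$$
By surjectivity, $\ker G$ contains a vector $(v,P\sigma)$ with $v\in V_A$ and $\sigma>0$. Local cones are closed, so after adding a small multiple of this vector to $z$ we may assume that $\sigma_0>0$. Normalize $\zeta=(z_A,\sigma_0)$ by $|\zeta|=1$.

For a small $r\in(0,1)$, less than every coordinate of $\sigma_0$, put
$$N_\tau=\{\xi=(a,\sigma)\in A\times R^l\mid |\xi-t\zeta|\le r\tau\text{ for some }t\in[\tau,2\tau]\}.$$
A conical neighborhood of $z$ contains no small nonzero feasible point. So, if $r$ is small enough, semialgebraicity gives an $M$ such that, for small $\tau$,
$$|g(a,b)|\ge\tau^M\quad\text{whenever }(a,\sigma)\in N_\tau,\ b\in B,\ |b-P\sigma|\le r\tau. \tag{4.1}$$

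The function of Fact 2.3 satisfies $\theta(t)\le t^\beta$ for some $\beta>0$ and small $t$. Put $\eta=\beta/7$. Choose $n\ge1$ with $3\eta n-2\eta\ge M$, and then $\eta'<\eta/(1+3\eta n)$. Take $A'$ from step 1, and define the correspondences
$$F_\tau(v)=\{(a,\sigma)\in N_\tau\mid g(a,P\sigma+\tau^\eta[v]_\tau)=0\},$$
$$Q_\tau(v)=\{a'\in A'\mid|a'|\le\tau,\ u(a')=\tau^\eta[v]_\tau\}.$$

**3.** *For every $N$, the product $F_\tau^N\times Q_\tau^N$ is solvable for arbitrarily small $\tau$.*

Suppose not. Write $x=(\xi_1,\dots,\xi_N,a'_1,\dots,a'_N)$, with $\xi_i=(a_i,\sigma_i)$, and put
$$\Phi(x,w,w')=\big(g(a_i,P\sigma_i+w_i),\ u(a_i')-w_i'\big)_{i\le N}.$$
For each small $\tau=2^{-i}$ there is a nonexpansive feedback $h_\tau$ without fixed points. The map $\omega_\tau=\tau^\eta[h_\tau]_\tau$ is bounded by $\tau^{1+\eta}$ and has Lipschitz constant $\tau^\eta$. Moreover
$$\Phi(x,\omega_\tau(x))\ne0\quad\text{on the compact set }N_\tau^N\times\{a'\in A'\mid|a'|\le\tau\}^N. \tag{4.2}$$
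By mollifying, we may take $\omega_\tau$ smooth with the same properties.

Let $\chi$ be smooth, equal to $1$ on $[1,2]$, and supported in $(\frac34,3)$. Let $\omega^0(x,t)$ be the sum of $\chi(t/\tau)\omega_\tau(x)$ over those $\tau=2^{-i}$ with $i$ even, and let $\omega^1(x,t)$ be the sum with $i$ odd. In each sum the supports are disjoint. For $t>0$ these maps are $O(t^{1+\eta})$ and their derivatives are $O(t^\eta)$, and for $t\le0$ they vanish. So they are of class $C^1$, with derivative zero at the origin.

Consider the $C^1$ constraint
$$\Phi(x^0,\omega^0(x^0,t))=0,\qquad\Phi(x^1,\omega^1(x^1,t))=0$$
on the set $\big((A\times R^l)^N\times A'^N\big)^2\times R$, which belongs to $\mathcal A$. Its derivative maps the local cone onto the range space. The derivative annihilates $(x_*,x_*,1)$, where $x_*=(\zeta,\dots,\zeta,0,\dots,0)$. By (2.3) there are solutions with $t\to0+$ and $x^0/t,\,x^1/t\to x_*$. Choose $\tau=2^{-i}$ with $t\in[\tau,2\tau]$. According to the parity of $i$, either $x^0$ or $x^1$ contradicts (4.2).

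**4.** Put $L=\tau^{-2\eta}$ and $s_j=\tau^{1+3\eta j}$, and define $t_j$ by $t_j^{1+\eta'}=6s_j$. For small $\tau$ and $1\le j\le n$ we have $t_j\ge s_n$, and therefore
$$s_{j+1}\le \frac{s_j}{26L},\qquad \frac{2\tau^{-\eta}t_j}{6s_j}=2\tau^{-\eta}t_j^{-\eta'}\le L,\qquad \tau^{-\eta}t_j\le3Ls_j\le\tau .$$
Apply step 1 at the scale $t_j$, and Lemma A.1 to $Q_\tau$ on the cube of radius $\tau^{-\eta}t_j$. This gives a trap of size $6s_j$ and gain $L$, wired from $Q_\tau$.

The number $N$ in Theorem A-1 does not depend on $\tau$. So by step 3 and Fact 2.1, the first player wins the game $(F_\tau,0;s_1,\dots,s_n)$ for arbitrarily small $\tau$. We let the set $B$ play against a winning strategy.

Let $\sigma^j$ be the $\sigma$-component of the first player's point $p_j$. Every legal continuation ends at a point of $N_\tau$ within $13Ls_j$ of each $p_j$. Hence $\sigma^j\in[0,4\tau]^l$ and $|\sigma^{j+1}-\sigma^j|\le26Ls_j$. By Fact 2.3 we can choose $w^j\in E_{4\tau}(\sigma^j)$ successively, with
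$$|w^1|=O(\tau^{1+7\eta}),\qquad|w^{j+1}-w^j|=O(\tau^{5\eta}s_j).$$
For small $\tau$, the moves $\tau^{-\eta}w^j$ are therefore legal, and they have norm at most $\tau$.

The final point $(a,\sigma)\in N_\tau$ satisfies $g(a,P\sigma+w^n)=0$ and $|\sigma-\sigma^n|\le13Ls_n$. The point $b=P\sigma^n+w^n$ lies in $B$, and $|b-P\sigma|\le r\tau$. But
$$|g(a,b)|=O(Ls_n)=O(\tau^{1+M}),$$
which contradicts (4.1). Q.E.D.

**Remark 4.1.** Neither alternative of Theorem 3.3 can be omitted. The flat sets for which $V_A$ is in the local approximation satisfy the hypotheses: use [1], and conjugate by $\rho$. So do those with $V_A=TC(A,0)$: use [5], and note that $\rho'(a)/\|a\|^2$ asymptotically preserves $V_A$ along $A$.

Let $H:R^4\to R^3$ be the quadratic Hopf map. The set $\{(H(w),\|w\|^3w)\}$ is the graph of a set-valued map with local Lipschitz constant $O(|u|)$, so its fourth power $A$ lies in the second class. For this set $\Sigma=S^{15}$, and every map $S^{15}\to S^{11}$ is null-homotopic [13]. So the maps $\psi_t$ of step 1 exist.

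Put $q(a,t)=-t^2\psi_{t^2}(a)$ for small $t>0$ and $q(a,t)=0$ for $t\le0$, and extend $q$ to a continuous semialgebraic map bounded by $t^2$. Near the origin of $A\times R$, the constraint $u(a)=q(a,t)$ forces $t\le0$. Maximizing $t$ shows that I fails for the second class. The graph of $q$ belongs to the first class, and taking $B=A$ shows that II fails for that class.

## 5. APPLICATIONS OF THEOREM 3.2

Fix a principle $\mathcal C$.

### A. Discrete-Time Control

Consider the system $z(k+1)=z(k)+h(z(k),u(k))$, $0\le k<N$, with prescribed end states, controls in $\Omega\subset R^n$, and a payoff $f(u(0),\dots,u(N-1))$ which is differentiable at the optimum. Let $Q_k$ be a $\mathcal C$-approximation of $\Omega$ at the optimal control $\underline u(k)$. Take $g$ to be the error in the final state, and put $z^*(N)=y^*$. By the chain rule, (2.2) becomes

$$z^*(k)=z^*(k+1)+z^*(k+1)\frac{\partial h}{\partial z(k)}, \tag{5.1}$$

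$$\mu\frac{\partial f}{\partial u(k)}\delta u+\Big\langle z^*(k+1),\frac{\partial h}{\partial u(k)}\delta u\Big\rangle\le0\qquad\forall\,\delta u\in Q_k . \tag{5.2}$$

Whatever $\mathcal C$ may be, this local maximum principle holds in at least one of two settings.

1. The state space is finite dimensional, and $h$ is continuous and is differentiable along the optimal process.

2. The state space is a Banach space, $h$ is of class $C^1$, and each control is a bounded function from an arbitrary set $S$ of scenarios into $\Omega$. The optimal controls are constant on $S$, the $Q_k$ are finitely generated, and the variations $\delta u\in\ell^\infty(S,Q_k)$ steer the linearized system to every final state. In this setting $\mu=1$.

### B. Continuous-Time Control

Let $A_0\subset C([t_0,t_1],R^n)$ be the set of trajectories of a quasi-convex family of vector fields. Let $K_0$ be the cone generated by the solutions of its variational equation along an optimal trajectory. Neustadt showed that $K_0$ is in the local approximation of $A_0$; see [2] and [1, Sec. 5B].

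Let the end points be constrained to lie in a set $A_1\subset R^{2n}$ with $\mathcal C$-approximation $K_1$. Suppose that the members of $\mathcal C$ are not traceable with a common constant, as happens if one of them is a non-Lipschitz map. Then rule I of Theorem 3.2 applies to $g(x,a)=(x(t_0),x(t_1))-a$. It gives $\mu\ge0$ and $\lambda\in R^{2n}$, not both zero, such that
$$\mu f'(\underline x)\delta x+\big\langle\lambda,(\delta x(t_0),\delta x(t_1))\big\rangle\le0\quad\forall\,\delta x\in K_0,\qquad\langle\lambda,k\rangle\ge0\quad\forall k\in K_1 .$$
This is the abstract maximum principle of [1, 2], with transversality to $K_1$, although no topological property of $\mathcal C$ was assumed.

## APPENDIX

**Def. A.1.** A *trap* with $k$ bits, of *size* $\lambda>0$ and *gain* $L\ge1$, is a correspondence $T:R^k\rightrightarrows[0,\lambda]^k$ such that, whenever $b\in T(e)$, there is a $j$ with
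$$(b_j=0\text{ and }e_j>0)\qquad\text{or}\qquad(b_j=\lambda\text{ and }e_j<\lambda L).$$
Thus the input of a trap is never a faithful copy of its output magnified $L$ times.

**Def. A.2.** Fix $L\ge1$. The *game* $(F,u_0;s_1,\dots,s_n)$ has $n$ rounds. In round $j$ the first player names a point $p_j$ of the output space of $F$. The second player then names an input $u_j$ with $|u_j-u_{j-1}|\le s_j$. The first player wins if at the end he can name a *final point*
$$y\in F(u_n)\quad\text{with}\quad|y-p_j|\le13Ls_j\ \text{ for all }j .$$
For $n=0$ this means that $F(u_0)\neq\emptyset$.

**Theorem A-1.** For all $n,m,k$ there is an integer $N$ with the following property. Let $L\ge1$, and let $s_1,\dots,s_n>0$ satisfy $s_{j+1}\le s_j/(26L)$. Let $T_j$ be a trap with $k$ bits, of size $6s_j$ and gain $L$, and let $F$ be a correspondence with values in $R^m$. If
$$(F\times T_1\times\dots\times T_n)^N$$
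is solvable, then for every $u_0$ the first player has a winning strategy in the game $(F,u_0;s_1,\dots,s_n)$.

The first lemma produces traps, and the second combines them.

**Lemma A.1.** Let $F:R^k\rightrightarrows R^m$ be a correspondence and let $t>0$. Suppose that $F([-t,t]^k)$ is covered by closed sets $D_j^\pm$, $1\le j\le k$, such that

(i) $\operatorname{dist}(D_j^+,D_j^-)\ge\lambda>0$;

(ii) $F(u)\subset D_j^\pm$ whenever $|u|\le t$ and $u_j=\pm t$.

Then, for every $L\ge\max(1,2t/\lambda)$, a trap with $k$ bits, of size $\lambda$ and gain $L$, can be wired from $F$.

*Proof.* Let $u_j(e)$ equal $t$ for $e_j\le0$, equal $-t$ for $e_j\ge\lambda L$, and be affine in $e_j$ in between. Let $b_j(y)=\min(\lambda,\operatorname{dist}(y,D_j^-))$. Both maps are nonexpansive. Put $T(e)=b(F(u(e)))$, and let $y\in F(u(e))$.

If $y\in D_j^-$, then $b_j=0$. Also $y\notin D_j^+$, so $u_j\ne t$ and $e_j>0$. If $y\in D_j^+$, then $b_j=\lambda$. Also $y\notin D_j^-$, so $u_j\ne-t$ and $e_j<\lambda L$. Q.E.D.

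In the next lemma, $\mathbf 1_c$ is the $c$-th unit vector of $R^q$. The row $\pi_i$ may be read as a guess, among $q$ colors, of a color $c$ for which $e_{ic}$ is positive.

**Lemma A.2.** Let $T$ be a trap with $k$ bits, of size $\lambda$ and gain $L$, and let $q\ge1$. There are a finite set $I$ and a correspondence $H_q:R^{I\times q}\rightrightarrows[0,\lambda]^{I\times q}$, wired from a power of $T$, with the following property. If $\pi\in H_q(e)$ and $\max_ce_{ic}\ge\lambda L$ for every $i\in I$, then for some $i$ and $c$
$$\pi_i=\lambda\mathbf 1_c\qquad\text{and}\qquad e_{ic}>0 .$$
The set $I$ and the power of $T$ depend only on $k$ and $q$.

*Proof.* For $q=1$, let $I$ be one point and let the output be the constant $\lambda$.

Suppose that $H_{q-1}$ has been constructed, with index set $I$. The new index set is $\{1,\dots,k\}\times I$. Use one copy of $T$ and $k$ copies of $H_{q-1}$. Given the input $e=(e_{jic})$, take
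$$b\in T(\tilde e),\quad\text{where }\tilde e_j=\max_ie_{jiq},\qquad\text{and}\qquad\pi^j\in H_{q-1}\big((e_{jic})_{i\in I,\,c<q}\big).$$
Let the output be
$$\pi_{jic}=\min(b_j,\pi^j_{ic})\quad(c<q),\qquad\pi_{jiq}=\lambda-b_j .$$
All these operations are nonexpansive. Let $j$ be an index given by Def. A.1.

If $b_j=0$ and $\tilde e_j>0$, then $\pi_{ji}=\lambda\mathbf 1_q$ for every $i$, and $e_{jiq}>0$ for some $i$.

If $b_j=\lambda$ and $\tilde e_j<\lambda L$, then $\pi_{ji}=(\pi^j_i,0)$ and $\max_{c<q}e_{jic}\ge\lambda L$ for every $i$. The conclusion now follows from the property of $H_{q-1}$. Q.E.D.

**Proof of Theorem A-1.** We use induction on $n$, for all $m$ at once. For $n=0$ take $N=1$ and the constant feedback $u_0$. Let $n\ge1$, and write $s=s_1$, $\lambda=6s$ and $a=12Ls$.

**1.** Suppose that the first player has no winning strategy. For $p\in R^m$ let
$$F_p(u)=\{y\in F(u)\mid|y-p|\le13Ls\}.$$
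Then for each $p$ there is a point $U(p)$, with $|U(p)-u_0|\le s$, such that he has no winning strategy in the game $(F_p,U(p);s_2,\dots,s_n)$.

**2.** Divide the lattice $a\mathbb Z^m$ into the $q=3^m$ cosets $\Pi_1,\dots,\Pi_q$ of $3a\mathbb Z^m$, which we call colors. Put $e_c(y)=a-\operatorname{dist}(y,\Pi_c)$. These functions are nonexpansive, and
$$\max_ce_c(y)\ge a/2=\lambda L\qquad\forall y\in R^m. \tag{A.1}$$

For $p\in\Pi_c$ let
$$\Delta_p=\{(v,\pi,y)\mid|v|\le s,\ |\pi-\lambda\mathbf 1_c|\le s,\ |y-p|\le a+s\}.$$
Two of these sets of different colors are at distance at least $\lambda-2s=4s$. Two of the same color are at distance at least $a-2s\ge4s$.

Define $\gamma(v,\pi,y)=U(p)+v$ on $\Delta_p$. This map is nonexpansive on each $\Delta_p$, and any two of its values differ by at most $4s$. So it is nonexpansive on the union of the $\Delta_p$. Extend it to a nonexpansive map on the whole space.

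**3.** Let $H_q$ be obtained from $T_1$ by Lemma A.2. Let $F'(v)$ be the set of all $(\pi,(y_i)_{i\in I})$ such that
$$\pi\in H_q\big((e_c(y_i))_{i,c}\big),\qquad y_i\in F\big(\gamma(v,\pi_i,y_i)\big)\quad\forall i\in I .$$
The correspondence $F'$ is wired from copies of $F$ and $T_1$. The number of copies and the dimension of the output depend only on $m$ and $k$.

By Fact 2.1, if $N$ is large enough in terms of $n,m,k$ alone, the induction hypothesis applies to $F'$ and $T_2,\dots,T_n$. Fix a winning strategy in the game $(F',0;s_2,\dots,s_n)$.

**4.** Any two final points of this strategy are within $s$ of each other. For $n=1$ there is only one. For $n\ge2$ they all lie within $13Ls_2\le s/2$ of the strategy's opening point.

Let $(\pi^0,(y^0_i))$ be one final point. By (A.1) and Lemma A.2 there are $i$, $c$ and $p\in\Pi_c$ such that
$$\pi_i^0=\lambda\mathbf 1_c,\qquad|y_i^0-p|<a .$$

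Now consider an arbitrary play, with last input $v$ and final point $(\pi,(y_i))$. We have $|v|\le s_2+\dots+s_n\le s$. Hence $(v,\pi_i,y_i)\in\Delta_p$ for the same $i$ and $p$. It follows that
$$y_i\in F(U(p)+v),\qquad|y_i-p|\le a+s\le13Ls .$$

Translate all inputs by $U(p)$, and keep only the $y_i$-component of each point that the strategy names. The result is a winning strategy in the game $(F_p,U(p);s_2,\dots,s_n)$, contrary to step 1. Q.E.D.
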